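# The Price of Posterior Concentration in Bayesian Goodness of Fit

Claude

*Autonomous unpublished manuscript*

**Summary.** A common Bayesian check of a parametric model $\mathcal F$ embeds it in a nonparametric model and reads the verdict off the posterior, through a Bayes factor or the expected distance $E^\Pi[d(f,\mathcal F)|X^n]$. We show that concentration of the posterior under the null limits what such a check can detect. A posterior with sub-Gaussian tails at the parametric scale is asymptotically unchanged by some alternatives at any distance below the minimax *estimation* rate, which is often polynomially larger than the minimax testing rate. This holds whatever the form of the prior, and for every convex symmetric class of bounded perturbations.

There are three consequences. First, if the likelihood is raised to a fixed power $\alpha<1$, the best detection rate of a Bayes factor, over all priors, is exactly the estimation rate. Second, at $\alpha=1$ the same barrier holds, up to a factor $n^{o(1)}$, under the standard conditions for adaptive contraction, and it applies to the Beta mixture test of Robert and Rousseau. Third, for Hölder alternatives of smoothness $s\ge1/2$ we obtain the exact trade-off between concentration and detection. In particular, a Bayes factor can be minimax if and only if $1-\alpha=O(n^{-1/(4s+1)})$.

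*AMS classification.* Primary 62G10. Secondary 62C20, 62F15, 62G20.

*Keywords:* Bayes factor, Beta mixture, conditional predictive p-value, minimax testing, posterior contraction, tempered posterior

## 1. Introduction

A statistician who doubts a parametric family $\mathcal F=\{f_\theta,\ \theta\in\Theta\}$ can fit a larger model to the sample $X^n$ and ask how far the posterior lies from $\mathcal F$. A single posterior then both judges the family and supplies a replacement. The difficulty is that these two tasks make conflicting demands on the prior.

Robert and Rousseau (2003) *[hereafter RR]* developed this approach. Following Verdinelli and Wasserman (1998), they write the unknown density as $f_\theta\,g(F_\theta)$, and they model $g$ by a mixture of Beta densities. Their test statistic is
$$H(X^n)=E^\Pi[d(f,\mathcal F)\,|\,X^n],$$
where $d$ is the Hellinger distance. It is calibrated by simulation conditional on the maximum likelihood estimator. Their theory concerns the null and fixed alternatives, and leaves open how small a departure the test can see.

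There are two natural candidates for the answer. A density of smoothness $s$ can be estimated at rate $n^{-s/(2s+1)}$, while a departure of smoothness $s$ can be detected at the faster rate $n^{-2s/(4s+1)}$ (Ingster, 1987). Similarly, estimating a distribution on $D$ cells to accuracy $\rho$ takes $D/\rho^2$ observations, while testing uniformity takes $\sqrt D/\rho^2$ (Paninski, 2008).

Much of the later theory of Bayesian goodness of fit is about consistency (Dass and Lee, 2004; McVinish *et al.*, 2009; Hairault *et al.*, 2022). The work closest to ours is Salomond (2018), which builds on Rousseau (2007). It shows that a test based on the posterior distance detects alternatives at the contraction rate. It also reaches Ingster's rate in white noise, with a prior tuned to $s$ and $n$ which, as the author observes, is not optimal for estimation. Other limits of nonparametric posteriors concern plug-in functionals (Ritov *et al.*, 2014), posterior tails (Hoffmann *et al.*, 2015) and credible sets (Szabó *et al.*, 2015). These works do not say whether concentration itself has a cost in power.

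We prove that it does, with no assumption on the form of the prior or on the smoothness of the alternatives. The conclusion is strongest for tempered posteriors, which use the likelihood raised to a power $\alpha<1$. These are popular because they contract under a prior mass condition alone (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya *et al.*, 2019). We show that, because of this very property, *no prior* lets a tempered Bayes factor beat the estimation rate. Ordinary Bayes factors can beat it by a power of $n$.

The main step converts any hard estimation problem into a family of alternatives. We take the difference between a parameter drawn from a least favourable prior and a draw from its posterior. This difference is as large as the estimation error. Yet it is sub-Gaussian in every fixed direction, because it is also the difference of two centred empirical processes, and a concentrated posterior cannot react to it. The exchangeability of the parameter and a posterior draw is a standard device. The resulting alternatives play the role of Ingster's random signs, but need no coordinate system. For a comparison of unrestricted testing and estimation on classes that are invariant under sign changes, see Jia and Polyanskiy (2025).

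Section 2 proves the general result and identifies the posteriors to which it applies. Section 3 derives exact detection rates and treats the test of RR. The longer proofs are in the appendices.

## 2. Concentration and detection

Let $f_0\in\mathcal F$ be a density on a countably generated sample space, and let $P_0$ be its law. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_0)$, $d^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance, and $\mathcal I$ for the Kullback divergence. The letters $c,C$ denote positive constants that may change from line to line. We call $\mathcal F$ *parametric* if, for $0<\delta<1$, it is covered by $(C/\delta)^C$ Hellinger balls of radius $\delta$.

### 2.1. Construction of the alternatives

A *perturbation* is a function $h$ with $\int h\,dP_0=0$ and $|h|\le1/2$. We write $P_h$ and $E_h$ for iid sampling from $(1+h)f_0$. For any two perturbations,
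$$d\{(1+h)f_0,(1+h')f_0\}\le\|h-h'\|\le\sqrt6\;d\{(1+h)f_0,(1+h')f_0\}.\tag{1}$$
For a nonempty class $\mathcal K$ of perturbations, the minimax estimation rate $R_m=R_m(\mathcal K)$ from $m$ observations is given by
$$R_m^2=\inf_{\hat h}\ \sup_{h\in\mathcal K}E_h\|\hat h(X^m)-h\|^2 .$$
It is nonincreasing in $m$. We set
$$\mathcal K^\circ=\{t(h-h')/2:\ h,h'\in\mathcal K,\ 0\le t\le1\}.$$
If $\mathcal K$ is convex and symmetric, then $\mathcal K^\circ=\mathcal K$. This covers the perturbations in any Hölder, Sobolev, Besov or bounded variation ball, in any dimension.

A random perturbation $\xi$ with finitely many values is *diffuse of order $m$* if $\xi$ and $-\xi$ have the same law and
$$E\exp\{m\langle\xi,u\rangle\}\le\exp\{\tfrac32m\|u\|^2\}\qquad\text{for all functions } |u|\le1.\tag{2}$$

**Lemma 1.** *For every class $\mathcal K$ and every $m\ge1$, there is a diffuse $\xi$ of order $m$ with values in $\mathcal K^\circ$ such that $\|\xi\|=R_m/3$ almost surely.*

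*Proof.* We may assume $R_m>0$, and we may restrict estimators to the ball of radius $1/2$ in $L_2(P_0)$. They then form a weakly compact convex subset of $L_2(P_0^m;L_2(P_0))$. Each risk is convex and norm continuous on this set, hence weakly lower semicontinuous. By the minimax theorem (Appendix A), some finitely supported prior on $\mathcal K$ has Bayes risk at least $R_m^2/2$.

Draw $h$ from this prior, $Z^m$ from $P_h$, and $h'$ from the posterior given $Z^m$. Given $Z^m$, the functions $h$ and $h'$ are iid. Hence $\Delta=(h-h')/2$ is symmetric. Moreover $E\|\Delta\|^2$ is half the Bayes risk, so it is at least $R_m^2/4$.

For $|u|\le1$, put
$$S=\sum_i u(Z_i)-m\langle1+h,u\rangle,\qquad S'=\sum_i u(Z_i)-m\langle1+h',u\rangle .$$
Conditioning on $h$ and using $e^x\le1+x+x^2$ on $[-1,1]$ gives $Ee^{\pm S}\le\exp(\frac32m\|u\|^2)$. The variable $S'$ has the same law as $S$, and $m\langle\Delta,u\rangle=(S'-S)/2$. By the Cauchy–Schwarz inequality, $\Delta$ satisfies (2).

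It remains to fix the norm. Let $r=R_m/3$ and $w=r^{-2}\|\Delta\|^2\,\mathbb I_{\|\Delta\|\ge r}$, so that $Ew\ge9/4-1\ge1$. Let $\xi$ have the law of $r\Delta/\|\Delta\|$ under the probability with density $w/Ew$. It is symmetric and takes values in $\mathcal K^\circ$. Since $\cosh(tx)-1\le t^2(\cosh x-1)$ for $0\le t\le1$,
$$E\cosh(m\langle\xi,u\rangle)-1\le E\cosh(m\langle\Delta,u\rangle)-1 .$$
By symmetry this gives (2) for $\xi$. □

Inequality (2) extends to unbounded functions. Let $g\ge0$ be integrable, and write $g-1=u+v$ with $u=\min(g-1,1)$ and $v=(g-2)_+$. Then $u^2\le6(\sqrt g-1)^2$ and $v\le2(\sqrt g-1)^2$. We apply (2) to $u$ and the bound $|\xi|\le1/2$ to $v$. With Jensen's inequality this yields
$$E\exp\{t\langle\xi,g\rangle\}\le\exp\{10\,t\,\|\sqrt g-1\|^2\},\qquad0\le t\le m.\tag{3}$$

Ingster's alternatives give an explicit example. Let $f_0$ be bounded above and away from zero on $[0,1]$. Let $\varphi\neq0$ be infinitely differentiable, with support in $(0,1)$ and integral zero. For independent random signs $\zeta_k$, consider
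$$f_0(x)+\rho\sum_{k=0}^{D-1}\zeta_k\,\varphi(Dx-k).\tag{4}$$
Given $s$, we scale $\varphi$ so that the added term has Hölder norm $\|\cdot\|_{C^s}\le1$ whenever $\rho D^s\le1$. Write (4) as $\{1+m\xi/(2n)\}f_0$, where
$$m=\lceil C(n\rho+n^2\rho^2/D)\rceil.\tag{5}$$
For $C$ large, $\xi=\sum_k\zeta_k\phi_k$, where the $\phi_k$ are perturbations with disjoint supports and $\|\phi_k\|^2\le1/m$. The bound $\cosh x\le e^{x^2/2}$ then shows that $\xi$ is diffuse of order $m$.

### 2.2. Stability of the posterior distribution

For a prior $\Pi$ and $0<\alpha\le1$, the $\alpha$-posterior is
$$\Pi_\alpha(df\,|\,X^n)\ \propto\ L_n(f)^\alpha\,\Pi(df),\qquad L_n(f)=\prod_{i=1}^n\frac{f}{f_0}(X_i).$$
We assume that its normalising constant is $P_0$-almost surely positive, and we compute $H$ under it. The prior may be defined on a parameter space that indexes the densities. Unless stated otherwise, $\Pi$, $\alpha$ and $\mathcal K$ may depend on $n$.

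We say that the posterior has *radius* $\epsilon_n\ge n^{-1/2}$ at $f_0$ if, for $Y_1,Y_2,\dots$ iid from $f_0$ and every sequence of integers $n/2\le k\le n$,
$$\int\exp\{d^2(f,f_0)/\epsilon_n^2\}\;\Pi_\alpha(df\,|\,Y^k)=O_P(1).\tag{6}$$
This is contraction at rate $\epsilon_n$ with sub-Gaussian tails. It is required only at the single density $f_0$.

**Theorem 1.** *Suppose that the posterior has radius $\epsilon_n$ at $f_0$. Let $m=m_n\to\infty$ and $N=N_n\ge1$ be integers with $Nm\epsilon_n^2\to0$. For every class $\mathcal K$ there are $h_n\in\mathcal K^\circ$ with*
$$\|h_n\|=\frac{m}{6n}\,R_m(\mathcal K),$$
*and couplings of $X^n\sim P_{h_n}$ with $Y^n\sim P_0$, such that*

*(a) $d^2\{\Pi_\alpha(\cdot|X^n),\Pi_\alpha(\cdot|Y^n)\}=o_P(1/N)$;*

*(b) $H(X^n)-H(Y^n)=o_P(\epsilon_n/\sqrt N)$.*

*If $\mathcal F$ is parametric and $mR_m^2/\log n\to\infty$, then $h_n$ can also be chosen so that $d\{(1+h_n)f_0,\mathcal F\}\ge\|h_n\|/10$ for large $n$.*

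By (a), all posterior probabilities agree asymptotically under the two hypotheses. Any test that sees the data only through $N$ independent posterior draws has the same rejection probability under both, up to $o(1)$, however it is calibrated. If $\epsilon_n=O(n^{-1/2})$ and $N$ is fixed, then $m/n$ may tend to zero as slowly as we like. The conclusion then holds at any distance $o(R_n)$.

The proof, given in Appendix B, obtains the alternative sample from the null sample by redrawing at most $m$ observations. By (3), the redrawn observations multiply the likelihood of $f$ by at most $\exp\{10md^2(f,f_0)\}$ on average. Condition (6) absorbs this factor.

### 2.3. Posteriors with a small radius

We use the prior mass condition
$$\Pi\{f:\ \mathcal I(f_0,f)\le t_n/n\}\ge e^{-t_n},\qquad t_n\ge1.\tag{7}$$
It holds with bounded $t_n$ if $f_0$ has a fixed positive prior probability. It holds with $t_n=C\log n$ if a regular parametric null does. We also consider the following condition on a prior that does not depend on $n$.

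**S** For all $\beta\in(0,1/2)$ and $\eta>0$, and all large $n$, there is a set $\mathcal P_n$ with $\Pi(\mathcal P_n^c)\le\exp(-n^{1-2\beta-\eta})$ that is covered by $\exp(n^{1-2\beta+\eta})$ Hellinger balls of radius $n^{-\beta+\eta}$.

This is a weakened form of the entropy and remaining mass conditions of Ghosal *et al.* (2000), imposed at each polynomial rate. Verifying those conditions is the usual way to prove adaptation to every smoothness. Examples are Rousseau (2010) for Beta mixtures, Shen *et al.* (2013) for Dirichlet mixtures of normals, and van der Vaart and van Zanten (2009) for rescaled Gaussian processes.

**Proposition 1.** *Assume (7), and let $\bar\alpha=\min(\alpha,1-\alpha)$.*

*(i) If $\alpha<1$, the posterior has radius $\{2t_n/(\bar\alpha n)\}^{1/2}$.*

*(ii) Let $\alpha=1$ and $0<\delta\le1/2$. If $\log_+\int L_k^{1+\delta}d\Pi=O_P(t_n)$ under $P_0$ for $n/2\le k\le n$, the posterior has radius $\{4t_n/(\delta n)\}^{1/2}$.*

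*(iii) If $\alpha=1$, $t_n=n^{o(1)}$ and* **S** *holds, the posterior has radius $n^{-1/2+\eta}$ for every $\eta>0$.*

The proof is in Appendix C. Taking $m=\lceil n^{1-\eta}\rceil$ and $N=\lceil n^{\eta/2}\rceil$ in Theorem 1 gives the following.

**Corollary 1.** *In case (iii), for every convex symmetric $\mathcal K$ and every $\eta\in(0,1)$, there are $h_n\in\mathcal K$ with $\|h_n\|\ge n^{-\eta}R_n/6$ for which, under a suitable coupling, the two posteriors merge in total variation in probability and $H(X^n)-H(Y^n)=o_P(n^{-1/2})$.*

The class $\mathcal K$ need not be one for which the prior was designed. Case (ii) shows that a prior which beats the estimation rate is necessarily fragile. Its integrated likelihood ratio cannot stay bounded under the null once each observation is counted $1+\delta$ times.

## 3. Tests of goodness of fit

In Sections 3.1 and 3.2 the null is the single density $f_0$. We give it prior probability $1/2$, and put a prior $\Lambda$ on the alternative. The posterior odds against the null are then
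$$B_\alpha=\int L_n(f)^\alpha\,\Lambda(df).$$
Under $P_0$ the mean of $B_\alpha$ is at most one. More precisely, the weighted arithmetic–geometric mean inequality, applied to $\sqrt{ff_0}$ and one of $f$, $f_0$, gives
$$\int f^\alpha f_0^{1-\alpha}\le1-\bar\alpha\,d^2(f,f_0).\tag{8}$$

### 3.1. Tempered Bayes factors

For a fixed $\alpha<1$, testing and estimation turn out to be equally hard, at every sample size.

**Theorem 2.** *Let $0<\alpha<1$, let $\mathcal K$ be convex and symmetric, and let $n\ge1$.*

*(a) For every prior $\Lambda$ there is $h\in\mathcal K$ with*
$$\|h\|=\bar\alpha R_n/30\qquad\text{and}\qquad E_hB_\alpha\le1.$$

*(b) There are $c,C$, depending only on $\alpha$, with the following property. If $\rho\ge C(R_n+n^{-1/2})$ and $\mathcal K$ has an element of norm $\rho$, then some prior $\Lambda$ satisfies*
$$E_0B_\alpha\le e^{-cn\rho^2},\qquad\sup_{h\in\mathcal K,\ \|h\|\ge\rho}P_h\big(B_\alpha\le e^{cn\rho^2}\big)\le\frac C{n\rho^2}.$$

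For a fixed class other than $\{0\}$, $R_n$ is at least of order $n^{-1/2}$, so the two parts match up to constants. Part (b) uses the net construction of Le Cam (1986) and Birgé (1983). Its combination with convexity follows Shrotriya and Neykov (2022).

*Proof.* (a) Take $\xi$ from Lemma 1 with $m=n$, and let $\lambda=\bar\alpha/10$. Put $g=(f/f_0)^\alpha$, so that $\|\sqrt g-1\|\le d(f,f_0)$. By (8),
$$E_{\lambda\xi}B_\alpha=\int\langle1+\lambda\xi,g\rangle^n\,\Lambda(df)\le\int\exp\{-n\bar\alpha d^2(f,f_0)+n\lambda\langle\xi,g\rangle\}\,\Lambda(df).$$
By (3), the average of the right-hand side over $\xi$ is at most one. Some value $h=\lambda\xi$ therefore satisfies the claim.

(b) Let $\delta=5(R_n+n^{-1/2})$. Consider a finite subset of $\mathcal K$ whose points have norm at most $8\delta$ and are more than $\delta$ apart. An estimator with maximal risk at most $\delta^2/25$ identifies the true point with error probability below $1/2$. Since $\mathcal I\{(1+h)f_0,f_0\}\le\|h\|^2$, Fano's inequality bounds the logarithm of the number of points by
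$$2(64n\delta^2+\log2)\le130\,n\delta^2 .$$
For $\rho\ge8\delta$, multiplication by $8\delta/\rho$ maps $\mathcal K$ into itself. Hence the sphere $\{u\in\mathcal K:\|u\|=\rho\}$ contains a $\rho/8$-net $\mathcal N$ with $\log|\mathcal N|\le130n\delta^2$. Let $\Lambda$ be uniform on $\{(1+u/2)f_0:u\in\mathcal N\}$. Then (1) and (8) give $E_0B_\alpha\le\exp(-\bar\alpha n\rho^2/24)$.

If $\|h\|\ge\rho$, choose $u\in\mathcal N$ within $\rho/8$ of $\rho h/\|h\|$. Then $\langle h,u\rangle\ge7\rho^2/8$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$E_h\log\{1+u(X_1)/2\}\ge\tfrac7{16}\rho^2-\tfrac38\rho^2=\rho^2/16 .$$
The second moment of the same variable is at most $3\rho^2/2$. By Chebyshev's inequality,
$$\log B_\alpha\ge\alpha n\rho^2/32-130\,n\delta^2$$
with probability at least $1-C/(n\rho^2)$. □

### 3.2. Exact rates for Hölder alternatives

We now describe the passage from the estimation rate to the testing rate. Let $f_0$ be uniform on $[0,1]$, and let $\mathcal K_s$ be the set of perturbations with $\|h\|_{C^s}\le1$.

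A sequence of priors $\Lambda_n$ *detects at distance* $\rho_n$ if $B_\alpha\to\infty$ in probability, uniformly over $h\in\mathcal K_s$ with $\|h\|\ge\rho_n$. A collection of such sequences has *detection rate* $\rho_n^*$ if some member detects whenever $\rho_n/\rho_n^*\to\infty$, and no member detects when $\rho_n/\rho_n^*\to0$.

**Theorem 3.** *Let $s\ge1/2$.*

*(a) Let $\alpha=1$ and $n^{-1/2}\le\epsilon_n\le n^{-2s/(4s+1)}$. The priors whose posterior has radius $\epsilon_n$ at $f_0$ have detection rate*
$$\rho_n^*=(n\epsilon_n)^{-2s/(2s+1)}.$$

*(b) For any sequence $\alpha_n\in[1/2,1]$, the collection of all priors has detection rate*
$$\rho_n^*=\max\left\{\Big(\frac{1-\alpha_n}{n}\Big)^{s/(2s+1)},\ n^{-2s/(4s+1)}\right\}.$$

The proof is in Appendix D. Both rates are attained by a symmetric Dirichlet prior on a histogram, the prior underlying the multinomial test of Good (1967).

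The rate in (a) is the estimation rate for a sample of size $n^2\epsilon_n^2$. It reaches Ingster's rate only when the null radius is itself of that order. By (b), minimax testing is possible exactly when $1-\alpha_n=O(n^{-1/(4s+1)})$.

### 3.3. Mixtures of Beta distributions

We return to the model of RR, with $\alpha=1$:
$$f=f_\theta\,g(F_\theta),\qquad g=p_0+(1-p_0)\sum_{k=1}^Kp_k\,\mathcal Be(a_k,b_k).$$
Let $f_0=f_{\theta_0}$. We assume the following.

**M1** The set $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior, and the sample space is an open interval. The function $f_\theta(x)$ is positive and infinitely differentiable in $(\theta,x)$. Moreover $\mathcal I(f_0,f_\theta)\le C|\theta-\theta_0|$ and
$$|\nabla_\theta\log f_\theta|\le C\,[1+|\log\{F_\theta(1-F_\theta)\}|]^C.$$

**M2** Under the prior, $\theta$ is independent of $g$ and has a density bounded away from zero. For $t\ge1$,
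$$\Pi(p_0>1-1/t)\ge ct^{-C},\qquad\Pi(K>t)\le Ce^{-ct},$$
$$\Pi(a_k+b_k>t\ \text{ or }\ a_kb_k<1/t\mid K)\le C\exp(-t^c),\qquad k\le K.$$

The normal and exponential families satisfy **M1** on compact parameter sets. The prior on $g$ used by RR satisfies **M2**, by their conditions (5) and (7) and their Beta prior on $p_0$. An additional atom at $p_0=1$ is allowed.

The smoothness of the Beta kernel gives a much closer coupling than Theorem 1.

**Theorem 4.** *Assume* **M1** *and* **M2**. *Let $s>0$, $s/(2s+1)<\gamma<1/2$ and $A>0$. There are densities $f_n$, equal to $f_0$ outside a fixed compact interval, with*
$$\|f_n-f_0\|_{C^s}\le1,\qquad d(f_n,\mathcal F)\ge cn^{-\gamma},$$
*which have the following property. An iid sample $X^n$ from $f_n$ can be coupled with an iid sample $Y^n$ from $f_0$ so that, with probability tending to one, the two samples have the same mean and variance and*
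$$\|\Pi(\cdot|X^n)-\Pi(\cdot|Y^n)\|_{TV}\le n^{-A}.$$

The proof is in Appendix E.

In the normal and exponential families, the two samples then have the same maximum likelihood estimator. Suppose that the conditional predictive p-value is computed with $H$ estimated from polynomially many independent posterior draws. It depends on the data only through that estimator and those draws. Taking $A$ large shows that its laws under $f_n$ and $f_0$ merge in total variation. Its power against $f_n$ thus equals its size up to $o(1)$. For $\gamma<2s/(4s+1)$, these alternatives are polynomially farther from $\mathcal F$ than the minimax testing rate.

### 3.4. Scope of the results

The tail condition in (6) cannot be replaced by contraction in probability. Give the Dirichlet prior of Theorem 3(b), with $\alpha=1$, a weight that tends to zero slowly enough. The posterior probability of the null then tends to one under $f_0$, while detection at any given distance $\rho_n\gg n^{-2s/(4s+1)}$ is retained.

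Theorems 1 and 4 do not cover tests that read an exactly computed posterior functional to unlimited precision. Some such restriction is needed, since a posterior may determine the ordered sample. The priors attaining the upper bounds depend on $n$ and on the class. We have not determined the whole curve of Theorem 3 for $s<1/2$, although Theorems 1, 2 and 4 apply to every $s>0$.

## References

Bhattacharya, A., Pati, D. and Yang, Y. (2019) Bayesian fractional posteriors. *Ann. Statist.* **47**, 39–66.

Bhattacharya, R.N. and Ranga Rao, R. (1976) *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Dass, S.C. and Lee, J. (2004) A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference* **119**, 143–152.

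Fan, K. (1953) Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000) Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Good, I.J. (1967) A Bayesian significance test for multinomial distributions. *J. Roy. Statist. Soc. Ser. B* **29**, 399–431.

Hairault, A., Robert, C.P. and Rousseau, J. (2022) Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015) On adaptive posterior concentration rates. *Ann. Statist.* **43**, 2259–2295.

Ingster, Yu.I. (1987) Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31**, 333–337.

Jia, Z. and Polyanskiy, Y. (2025) Testing and estimation in orthosymmetric Gaussian sequence model. Preprint.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory.* Springer-Verlag, New York.

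McVinish, R., Rousseau, J. and Mengersen, K. (2009) Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Statist.* **36**, 337–354.

Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54**, 4750–4755.

Ritov, Y., Bickel, P.J., Gamst, A.C. and Kleijn, B.J.K. (2014) The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29**, 619–639.

Robert, C.P. and Rousseau, J. (2003) A mixture approach to Bayesian goodness of fit. Technical report, CEREMADE, Université Paris Dauphine.

Rousseau, J. (2007) Approximating interval hypothesis: p-values and Bayes factors. In *Bayesian Statistics 8*. Oxford University Press.

Rousseau, J. (2010) Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* **38**, 146–180.

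Salomond, J.-B. (2018) Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.* **13**, 461–484.

Shen, W., Tokdar, S.T. and Ghosal, S. (2013) Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100**, 623–640.

Shrotriya, S. and Neykov, M. (2022) Revisiting Le Cam's equation: exact minimax rates over convex density classes. Preprint.

Szabó, B., van der Vaart, A.W. and van Zanten, J.H. (2015) Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43**, 1391–1428.

van der Vaart, A.W. and van Zanten, J.H. (2009) Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* **37**, 2655–2675.

Verdinelli, I. and Wasserman, L. (1998) Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26**, 1215–1241.

Walker, S. and Hjort, N.L. (2001) On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B* **63**, 811–821.

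Zhang, T. (2006) From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.

## A. Three classical results

**A1** (Fan, 1953). Let $(r_h)$ be a family of real, convex, lower semicontinuous functions on a compact convex set. Then
$$\inf_e\sup_hr_h(e)=\sup_\mu\inf_e\int r_h(e)\,\mu(dh),$$
where $\mu$ ranges over finitely supported probabilities.

**A2** (Le Cam, 1986, Chapter 16). If a closed Hellinger ball $\mathcal B$ is at distance at least $\delta$ from $f_0$, then for every prior
$$E_0\Big(\int_{\mathcal B}L_k\,d\Pi\Big)^{1/2}\le e^{-k\delta^2/2}.$$

**A3** (Bhattacharya and Ranga Rao, 1976, Theorem 19.5). Consider iid random vectors with finite third moments and a nonsingular covariance. Suppose that some convolution power of their law has a nonzero absolutely continuous part. Then the standardised sum of $k$ of them is within $O(k^{-1/2})$ of the standard normal law in total variation.

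## B. Proof of Theorem 1

We first keep the alternative random. Throughout, $\lambda=m/(2n)$.

**Lemma 2.** *Suppose that the posterior has radius $\epsilon_n$, that $m\to\infty$, and that $\eta_n=m\epsilon_n^2\to0$. Let $\xi$ be diffuse of order $m$. One can construct $Y^n\sim P_0$ independent of $\xi$, and $X^n$ with conditional law $P_{\lambda\xi}$ given $\xi$, such that*
$$d^2\{\Pi_\alpha(\cdot|X^n),\Pi_\alpha(\cdot|Y^n)\}=O_P(\eta_n),\qquad H(X^n)-H(Y^n)=O_P(\epsilon_n\eta_n^{1/2}).\tag{9}$$
*Moreover, for any deterministic sets $A_n$,*
$$\Pi_\alpha(A_n|X^n)\le O_P(1)\;\Pi_\alpha(A_n|Y^{n-m})^{1/2}.\tag{10}$$

*Proof.* Let $M$ be binomial $(n,\lambda)$ and independent of $(\xi,Y^n)$. Replace the last $M$ terms of $Y^n$ by fresh draws from $(1+\xi)f_0$. Up to a random reordering, which does not affect the posterior, the result $X^n$ is a sample from $(1+\lambda\xi)f_0$. Since $\Pr(M>m)\le e^{-m/6}$, we may work conditionally on a value $M\le m$.

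For large $n$ we have $m\le n/2$. Put $\mu=\Pi_\alpha(\cdot|Y^{n-m})$ and $d_f=d(f,f_0)$. By (6),
$$\Xi=\int\exp(d_f^2/\epsilon_n^2)\,\mu(df)=O_P(1).$$
The posterior $\nu=\Pi_\alpha(\cdot|X^n)$ is proportional to $W_f^\alpha\,\mu(df)$, where
$$W_f=\prod_{i>n-m}\ell(X_i),\qquad\ell=f/f_0 .$$
The variable $W_f$ is independent of $Y^{n-m}$. In what follows, $E$ averages over $\xi$ and the last $m$ observations.

Since $\langle1,\ell\rangle\le1$, inequality (3) gives
$$EW_f\le E\exp\{M\langle\xi,\ell\rangle\}\le\exp(10md_f^2).\tag{11}$$
The same bound holds for $EW_f^\alpha$. Since $E\xi=0$, Jensen's inequality gives
$$E\sqrt{W_f}=\langle1,\sqrt\ell\rangle^{m-M}\,E\langle1+\xi,\sqrt\ell\rangle^M\ge(1-d_f^2/2)^m\ge1-md_f^2/2 .$$
As soon as $11\eta_n\le1$, it follows that
$$E(W_f^{\alpha/2}-1)^2\le E(\sqrt{W_f}-1)^2\le\exp(11md_f^2)-1\le11\eta_n\exp(d_f^2/\epsilon_n^2),$$
where the last step uses the convexity of the exponential. Integrating against $\mu$ yields
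$$\int(W_f^{\alpha/2}-1)^2\,\mu(df)=O_P(\eta_n).$$
In particular $\int W_f^\alpha\,d\mu\to1$ in probability. Normalising a vector at most doubles its distance to a given unit vector, so $d^2(\nu,\mu)=O_P(\eta_n)$.

Now let $20\eta_n\le1$. By (11), both $\int d_f^2\,d\mu$ and $E\int d_f^2W_f^\alpha\,d\mu$ are at most $2\epsilon_n^2\,\Xi$. As $d(f,\mathcal F)\le d_f$, the Cauchy–Schwarz inequality gives
$$\Big|\int d(f,\mathcal F)\,d(\nu-\mu)\Big|\le d(\nu,\mu)\Big\{2\int d_f^2\,d(\nu+\mu)\Big\}^{1/2}=O_P(\epsilon_n\eta_n^{1/2}).$$
The case $M=0$ gives the same two bounds for $\Pi_\alpha(\cdot|Y^n)$, and (9) follows by the triangle inequality. Finally, (11) implies
$$E\int_{A_n}W_f^\alpha\,d\mu\le\{\mu(A_n)\,\Xi\}^{1/2},$$
which proves (10). □

**Lemma 3.** *Let $\mathcal F$ be parametric. Let $\xi$ be diffuse of order $m\le n$, with constant norm $r$, and suppose that $mr^2/\log n\to\infty$. Then $d\{(1+\lambda\xi)f_0,\mathcal F\}\ge\lambda r/10$ with probability tending to one.*

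*Proof.* Cover $\mathcal F$ by $n^C$ balls of radius $\lambda r/10$, and double their radii. Suppose that $(1+\lambda\xi_0)f_0$ lies in one of the doubled balls, for some value $\xi_0$ of $\xi$. By (1), any other value $\xi$ that leads to the same ball satisfies $\|\xi-\xi_0\|\le r$, and hence $\langle\xi,\xi_0\rangle\ge r^2/2$. By (2) with $u=\xi_0/6$, this has probability at most $\exp(-mr^2/24)$. A union bound concludes. □

To prove Theorem 1, take $\xi$ from Lemma 1. Since $N\eta_n\to0$, Lemma 2 gives (a) and (b) under the joint law of $\xi$ and the samples. By Markov's inequality, they also hold conditionally on $\xi$, uniformly over a set of values whose probability tends to one. Choose $h_n=\lambda\xi$ for one such value. For the last assertion of the theorem, choose a value that also satisfies the conclusion of Lemma 3. □

## C. Proof of Proposition 1

Let $n/2\le k\le n$ and $d_f=d(f,f_0)$. Since $E_0\log_+L_k(f)\le1$, we have $E_0|\log L_k(f)|\le k\,\mathcal I(f_0,f)+2$. Restricting $\Pi$ to the set in (7) and applying Jensen's inequality gives
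$$\int L_k^\alpha\,d\Pi\ge\exp\{-O_P(t_n)\}.\tag{12}$$

(i) By (8), $\int\exp(k\bar\alpha d_f^2)L_k^\alpha\,d\Pi$ has mean at most one. With (12), the posterior mean of $\exp(n\bar\alpha d_f^2/2)$ is at most $\exp\{O_P(t_n)\}$. Jensen's inequality for the power $1/t_n$ gives (6).

(ii) By the Cauchy–Schwarz inequality,
$$\Big(\int e^{k\delta d_f^2/2}L_k\,d\Pi\Big)^2\le\int e^{k\delta d_f^2}L_k^{1-\delta}\,d\Pi\ \int L_k^{1+\delta}\,d\Pi .$$
The first factor has mean at most one, and we conclude as in (i).

(iii) Let $Q\ge4$ be an integer and $\eta=1/(2Q)$. For $1\le i\le Q-2$, apply **S** with $\beta=i\eta$, and put $\delta_i=4n^{-(i-1)\eta}$. A ball of the covering that meets $\{d_f>\delta_i\}$ is at distance at least $\delta_i/2$ from $f_0$. By **A2** and the subadditivity of the square root,
$$E_0\Big(\int_{\mathcal P_n\cap\{d_f>\delta_i\}}L_k\,d\Pi\Big)^{1/2}\le\exp\big(n^{1-2\beta+\eta}-n^{1-2\beta+2\eta}\big).$$
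The integral of $L_k$ over $\mathcal P_n^c$ has mean at most $\exp(-n^{1-2\beta-\eta})$. Since $1-2\beta\ge4\eta$ and $t_n=n^{o(1)}$, Markov's inequality and (12) give
$$\Pi(d_f>\delta_i\,|\,Y^k)\le\exp(-n^{1-2i\eta-2\eta})$$
for all these $i$, with probability tending to one.

Take $\epsilon_n=n^{-1/2+4\eta}$. On the shell $\delta_i<d_f\le\delta_{i-1}$ we have $d_f^2/\epsilon_n^2\le16\,n^{1-2i\eta-4\eta}$, so each shell contributes $o_P(1)$ to (6). Moreover $\delta_1>\sqrt2$, and $\delta_{Q-2}\le\epsilon_n$ for large $n$. This proves (6), and $Q$ is arbitrary. □

## D. Proof of Theorem 3

*Lower bounds.* Let $\rho_n=o(\rho_n^*)$. By increasing $\rho_n$ we may assume that $\rho_n\ge n^{-1/2}$. Use (4) with $\rho=\rho_n/\|\varphi\|$ and $D=\lfloor\rho^{-1/s}\rfloor$. These perturbations belong to $\mathcal K_s$ and have norm $\rho_n$.

Suppose that the posterior has radius $\epsilon_n\le Cn^{-2s/(4s+1)}$, and that $\rho_n=o\{(n\epsilon_n)^{-2s/(2s+1)}\}$. Then $n^2\rho^2\epsilon_n^2/D\to0$. Because $s\ge1/2$, we also have
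$$n\rho\,\epsilon_n^2=o\{(n\epsilon_n^{2s+2})^{1/(2s+1)}\}=o(1).$$
Thus the integer $m$ in (5) satisfies the conditions of Lemma 2. The posterior probability of the null is $1/(1+B_\alpha)$, and $B_\alpha(Y^n)=O_P(1)$. By (9), $B_\alpha(X^n)=O_P(1)$ as well, so detection fails. This proves the lower bound in (a).

In (b) we may argue along subsequences. If $1-\alpha_n\ge n^{-1/(4s+1)}$, Proposition 1(i) with $t_n=1$ gives $\epsilon_n^2=2/\{n(1-\alpha_n)\}$, and the preceding paragraph applies.

Otherwise we use Ingster's argument. Let $h,h'$ be independent perturbations drawn from (4). The likelihood ratio of the mixture has second moment
$$E(1+\langle h,h'\rangle)^n\le\exp(Cn^2\rho^4/D)\to1 .$$
The mixture therefore merges with the null in total variation, and again $B_\alpha=O_P(1)$.

*Upper bounds.* Put $a=8/\epsilon_n^2$ in case (a), and $a=\max\{n(1-\alpha_n),\,n^{4s/(4s+1)}\}$ in case (b). Let $D$ be a multiple of $\lceil s\rceil$ of order $(n^2/a)^{1/(2s+1)}$. In both cases,
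$$D^{-s}\asymp\rho_n^*,\qquad\frac{(n\rho_n^*)^2}{aD}\asymp1,\qquad\frac{n^2}{a^2D}=O(1),\qquad D=O(n^{2/3}).\tag{13}$$
Let $\Lambda$ be the law of the histogram on $D$ equal cells whose cell probabilities $(q_k)$ are Dirichlet $\mathcal D(a,\dots,a)$.

We first check the radius in case (a). Write $q_k=G_k/\sum_jG_j$, with independent $\mathcal Ga(a,1)$ variables $G_k$. The normalisation bound used in Lemma 2 gives
$$d^2(f,f_0)\le\frac4{aD}\sum_k(\sqrt{G_k}-\sqrt a)^2 .$$
Chernoff's bound and the inequality $y-1-\log y\ge(\sqrt y-1)^2$ give $\Pr(|\sqrt{G_k}-\sqrt a|>t)\le2e^{-t^2}$. By Jensen's inequality, $\int\exp\{ad^2(f,f_0)/8\}\,\Lambda(df)\le3$. Since $E_0L_k=1$ and the normalising constant of the posterior is at least $1/2$, condition (6) holds.

We next bound the Bayes factor from below. With cell counts $N_k$,
$$B_\alpha=E\prod_k(Dq_k)^{\alpha N_k}=E\Big[\prod_k(Dq_k)^{\alpha n/D}\Big]\ \prod_k\frac{\Gamma(a+\alpha N_k)}{\Gamma(a+\alpha n/D)} .$$
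Let $\psi$ be the digamma function. By Jensen's inequality, the logarithm of the first factor is at least
$$\alpha n\{\psi(a)-\psi(aD)+\log D\}\ge-\frac{\alpha n}{2a}-\frac n{a^2}.$$
With probability tending to one, uniformly in $h$, all $N_k$ are at most $2n/D$. On this event we expand $\log\Gamma$ to second order around $a+\alpha n/D$. The linear terms sum to zero, and $\psi'(x)\ge1/x$. With $T=\sum_k(N_k-n/D)^2$, we obtain
$$\log B_\alpha\ge\frac{\alpha^2T}{2(a+2n/D)}-\frac{\alpha n}{2a}-\frac n{a^2}\ge\frac{\alpha^2(T-n)}{2(a+2n/D)}-\frac{(1-\alpha)n}{2a}-\frac{2n^2}{a^2D}.\tag{14}$$
The last two terms are bounded, and $n/D=O(a)$.

Let $h_k$ be the integral of $h$ over cell $k$, and put $\chi^2=D\sum_kh_k^2$. We claim that
$$\chi\ge c\|h\|-CD^{-s}.$$
Group the cells into runs of $\lceil s\rceil$. On each run, $h$ is within $CD^{-s}$ of a polynomial of degree less than $\lceil s\rceil$. If the averages of such a polynomial over the cells of the run vanish, it has $\lceil s\rceil$ zeros and is null. By the equivalence of norms, its cell averages therefore retain a fixed fraction of its $L_2$ norm. Summing over runs proves the claim.

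Now let $\|h\|\ge\omega_n\rho_n^*$, with $\omega_n\to\infty$. By (13), $\chi\ge c\,\omega_n\rho_n^*$ and $n\chi^2/\sqrt D\to\infty$. We have
$$T-n+n/D=\sum_{i\ne j}\big(\mathbb I\{X_i,X_j\text{ are in the same cell}\}-1/D\big).$$
This $U$-statistic has mean $n(n-1)\chi^2/D$ and variance at most $C(n^2/D+n^3\chi^2/D^2)$. Hence $T-n\ge n^2\chi^2/(2D)$ with probability tending to one, uniformly in $h$. By (13) and (14), $\log B_\alpha\ge c\,\omega_n^2-C\to\infty$. □

## E. Proof of Theorem 4

*Step 1: the radius.* Since $f\ge p_0f_\theta$, we have $\mathcal I(f_0,f)\le\mathcal I(f_0,f_\theta)-\log p_0$. Hence (7) holds with $t_n=C\log n$.

To verify **S**, let $\mathcal P_n$ be the set where $K\le n^{1-2\beta}$ and all $a_k,b_k$ lie in $[n^{-C},n^C]$. By **M2**, its complement has mass at most $C\exp(-cn^{1-2\beta})$ when $C$ is large.

We bound the scores of one component $f_\theta\,\mathcal Be(a,b)(F_\theta)$. Write $u=F_\theta(x)$ and $l(u)=1+|\log\{u(1-u)\}|$. Integrating the bound in **M1** over the smaller of the two tails at $x$ gives
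$$|\nabla_\theta F_\theta(x)|\le Cu(1-u)\,l(u)^C .$$
The scores in $\theta$, $a$ and $b$ are therefore bounded by $n^Cl(u)^C$.

Under this component, $u$ has law $\mathcal Be(a,b)$. For $t\le a/2$,
$$\log Eu^{-t}=\int_0^t\{\psi(a+b-y)-\psi(a-y)\}\,dy\le tb\,\psi'(a/2).$$
This is at most one when $t$ is a sufficiently large negative power of $n$. The same holds for $1-u$, so $E\,l(u)^C$ is polynomially bounded.

On $\mathcal P_n$ and for each $K$, the mixture is thus a Lipschitz function of its parameters in $L_1$, with constant $n^C$. As $d^2$ is bounded by the $L_1$ distance, $\mathcal P_n$ is covered by $\exp(Cn^{1-2\beta}\log n)$ Hellinger balls of radius $1/n$. This proves **S**, so Proposition 1(iii) applies.

*Step 2: the alternatives.* After an affine change of variable, $[0,1]$ lies inside the sample space. Set $\rho=n^{-\gamma}$. Choose $\eta>0$ and an integer $q\ge2$ such that
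$$4\eta<\min(\gamma,\gamma/s),\qquad(q+1)\eta>A+2 .$$
Let $J=\lceil n^{2\eta}\rceil$, and let $D$ be the largest multiple of $J$ not exceeding $\rho^{-1/s}$. In (4), take $\varphi$ orthogonal to the polynomials of degree at most $q$. A multiple of the $(q+1)$th derivative of a smooth bump will do.

The integer $m$ in (5) tends to infinity, and it is $O(n^{1-c})$ because $\gamma>s/(2s+1)$. Also $m\|\xi\|^2\asymp\min(n\rho,D)\ge n^c$. Hence Lemmas 2 and 3 apply.

Let $A_n$ be the event that $a_k+b_k>n^\eta$ for some $k\le K$. Its prior mass is at most $C\exp(-n^c)$. By Markov's inequality and (12), its posterior mass given $Y^n$ or $Y^{n-m}$ is at most $\exp(-n^{c'})$ with probability tending to one, for some $c'>0$. By (10), the same holds given $X^n$, with a smaller $c'$.

We can therefore fix the signs in (4) so that the resulting density $f_n$ has two properties. First, $d(f_n,\mathcal F)\ge c\rho$. Second, $\Pi(A_n|X^n)=o_P(n^{-A})$ under $f_n$. Neither property refers to a coupling, so we are free to construct a new one.

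*Step 3: matching local moments.* Divide $[0,1]$ into $J$ equal blocks. Let $\kappa=\frac12\min_{[0,1]}f_0$ and $\tau=C\rho$. On $[0,1]$, write
$$f_0=\kappa+\{(1-\tau)f_0-\kappa\}+\tau f_0,\qquad f_n=\kappa+\{(1-\tau)f_0-\kappa\}+(\tau f_0+f_n-f_0).$$
For suitable $C$ and large $n$, all the pieces are nonnegative. On each block, the two third pieces have the same mass and the same moments up to order $q$.

Give the two samples the same observations outside $[0,1]$. Give the remaining observations the same labels, a label being a block and a piece. With probability tending to one, every block receives at least $cn/J$ observations from the first piece and at most $Cn\rho/J$ from the third. We condition on such labels.

Within a block, let $y\in[0,1]$ be the rescaled position of an observation, and consider the sum of the vectors $(y,y^2,\dots,y^q)$. The first piece contributes a sum $S$ of iid terms with $y$ uniform. The sum of $q$ such terms is absolutely continuous, since its Jacobian is a multiple of a Vandermonde determinant. By **A3**, the laws of $S$ and $S+z$ are within $C(1+|z|)(J/n)^{1/2}$ in total variation.

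The contribution of the second piece has the same law in both samples. The contributions of the third piece have equal means, so their difference has expected norm at most $C(n\rho/J)^{1/2}$. The laws of the two block sums are therefore within $C\sqrt\rho$ in total variation.

Since $J\sqrt\rho\to0$, we can couple the sums so that they agree on all blocks with probability tending to one. We then draw the observations from their conditional laws given the sums. On this event,
$$\sum_iQ(X_i)=\sum_iQ(Y_i)\tag{15}$$
for every function $Q$ that is a polynomial of degree at most $q$ on each block. In particular, the two samples have the same mean and variance.

*Step 4: comparing the posteriors.* The intervals $F_\theta([0,1])$, $\theta\in\Theta$, lie in a compact subset of $(0,1)$. On this subset, the $j$th derivative of a Beta density with $a+b\le n^\eta$ is bounded by $C_jn^{j\eta}$ times the density. This bound passes to mixtures. Hence, outside $A_n$, the $(q+1)$th derivative of $\log f$ is at most $Cn^{(q+1)\eta}$ on $[0,1]$.

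On each block, $\log f$ is then within $C(n^\eta/J)^{q+1}\le Cn^{-A-2}$ of its Taylor polynomial of degree $q$. By (15),
$$\sup_{A_n^c}\Big|\sum_i\log f(X_i)-\sum_i\log f(Y_i)\Big|\le Cn^{-A-1}.$$
The two posteriors conditioned on $A_n^c$ are thus within $Cn^{-A-1}$ in total variation. By Step 2, both posteriors give mass $o_P(n^{-A})$ to $A_n$, and the theorem follows. □
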